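# Infinitely many activations before shut-off in sparse control of a semilinear parabolic equation with a norm constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Casas and Kunisch proved that temporally sparse optimal controls of infinite horizon semilinear parabolic problems with an $L^p$ constraint vanish after a finite time. We show that for no $p\in(2,\infty)$ can this be improved to finitely many activation intervals, even for analytic data. The example is a one-dimensional heat equation whose reaction is quadratic on the range of the admissible states. It has one spatially uniform actuator, a sparsity weight matched to the reaction, and a small control bound. The optimal control is unique and continuous, and its activation intervals accumulate doubly exponentially at the shut-off time. More precisely, for each odd $N\ge5$ we give an explicit family of targets with $N$ parameters. For $2\le p<\infty$, infinitely many activations occur at arbitrarily small parameters and control bounds if and only if $p\ge 2+4/(N-4)$. At this threshold the accumulation is geometric.

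**Keywords:** semilinear parabolic equation, sparse optimal control, infinite horizon, norm constraint, chattering

## 1. Introduction

We consider the control problem

$$(\mathrm P)\qquad \min_{u\in\mathcal U_{ad}} J(u):=\frac12\int_Q (y_u-y_d)^2\,\mathrm dx\,\mathrm dt+\int_0^\infty|u|\,\mathrm dt,$$

where $\Omega=(0,1)$, $Q=\Omega\times(0,\infty)$, $2\le p<\infty$, $\gamma>0$, and

$$\mathcal U_{ad}=\{u\in L^1(0,\infty)\cap L^p(0,\infty):\ \|u\|_{L^p}\le\gamma\}.$$

The state $y_u$ solves

$$\begin{cases}\partial_ty-\partial_{xx}y+y+f(y)=g+u(t)\ \text{ in }Q,\\ \partial_xy=0\text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0\text{ in }\Omega.\end{cases}\tag{1.1}$$

This is the problem of Casas and Kunisch (2024) with one actuator $\psi_1\equiv1$ and sparsity weight $\alpha=1$. The factor $\frac12$ corresponds to their adjoint equation.

Their Corollary 3.5 shows that an optimal control vanishes from some time $T^*$ on. Their Corollary 3.4 shows that it is continuous if the multiplier of the norm constraint is not zero. One would like to know in addition that the actuator is used only finitely often. We say that $u$ has *finitely many activation intervals* if $\{u\ne0\}$ is a finite union of intervals, up to a null set. For general targets this fails for a trivial reason: when $f=0$, one can prescribe an oscillating adjoint state and read off $y_d$ from the optimality system. The question therefore concerns analytic data.

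We prove that the answer is negative for every $p\in(2,\infty)$. For each odd $N\ge5$ we specify data that are finite sums of terms $t^ie^{-jt}\cos(k\pi x)$, with $y_d$ depending on a parameter $c\in\mathbb R^N$. The function $f$ is a quadratic polynomial on the range of all admissible states. Set

$$p_N=2+\frac4{N-4},\qquad \theta=\frac{(N-1)(p+2)}{(N-3)(3p-2)}.\tag{1.2}$$

If $2\le p<p_N$ and $c,\gamma$ are small, every local minimizer has finitely many activation intervals (Theorem 3.1). If $p_N\le p<\infty$, there are arbitrarily small $c,\gamma$ for which the solution is unique, is continuous, and has infinitely many (Theorem 5.1). For $p>p_N$ we have $\theta<1$, and the $k$-th interval ends at a distance of order $\exp(-A\theta^{-k})$ from $T^*$, for some $A>0$. The thresholds $6,\frac{10}3,\frac{14}5,\dots$ decrease to $2$, so every $p\in(2,\infty)$ is covered.

For ordinary differential equations with pointwise control bounds, accumulation of switchings goes back to Fuller (1960); see Zelikin and Borisov (1994). In Fuller's example the control jumps between its bounds and the switching times converge geometrically. Brunovský and Mallet-Paret (1985) studied the related equation $y^{(4)}+|y|^\alpha\operatorname{sign}y=0$ with $0<\alpha<1$. Zelikin and Manita (2008) treated hyperbolic systems.

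The closest parabolic results known to us concern boundary control with pointwise bounds and terminal observation. Tröltzsch and Wachsmuth (2017) showed that switching points of sparse controls can accumulate only at the terminal time. Christof (2025) constructed an $L^2$ target for which a bang-bang control does switch infinitely often. In our example the data are entire functions, there are no pointwise bounds, the control is continuous, and the accumulation point is an interior time.

The mechanism is as follows. The sparsity term and the quadratic reaction cancel the leading curvature of the tracking term. As a result, the switching function behaves, up to positive constants, like a solution of

$$\eta^{(4)}+(\eta^+)^{1/(p-1)}=(T^*-t)^{N-4}.$$

Unlike in the equation of Brunovský and Mallet-Paret, the nonlinearity is one-sided. The oscillation comes from its competition with the forcing, on two different time scales. We use two classical tools: repeated differentiation of the switching function (Kelley, Kopp and Moyer, 1967) and the transformation of Goh (1966). The latter was applied to semilinear heat equations by Aronna, Bonnans and Kröner (2019).

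Section 2 introduces the data and derives a differential system for the switching function. Section 3 treats $p<p_N$. For $p\ge p_N$, Section 4 constructs a solution of the first order conditions with infinitely many activations. Section 5 proves its global optimality and draws a consequence for finite horizon approximations.

## 2. Analysis of the state equation and the switching function

We write $\langle v\rangle=\int_\Omega v\,\mathrm dx$, $v^\perp=v-\langle v\rangle$, and $\|v\|=\|v\|_{L^2(\Omega)}$. We put $q=1/(p-1)$ and $\kappa=4/(1-q)$, with $\kappa=\infty$ if $p=2$. Then $p\ge p_N$ is equivalent to $\kappa\le N$. The following choice of data is kept throughout.

**Assumption 2.1** *The function $f\in C^\infty(\mathbb R)$ is nondecreasing, and $f(y)=2y+\frac12y^2$ for $|y|\le1$. The integer $N\ge5$ is odd, $0<\beta\le1$, and $c\in\mathbb R^N$ satisfies $|c|\le1$. With*

$$y^0=\tfrac12e^{-t}\cos\pi x,\qquad \varphi^c=1-(1-e^{-t})^N-\beta te^{-t}\cos\pi x+e^{-t}\sum_{i=0}^{N-1}c_it^i,$$

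*the data are*

$$y_0=y^0(\cdot,0),\qquad g=(\pi^2+2)y^0+\tfrac12(y^0)^2,\qquad y_d=y^0+\partial_t\varphi^c+\partial_{xx}\varphi^c-(3+y^0)\varphi^c .$$

The functions $g$ and $y_d$ decay exponentially, and the hypotheses of Casas and Kunisch (2024) hold. The adjoint state $\varphi=\varphi_{u,c}$ solves

$$-\partial_t\varphi-\partial_{xx}\varphi+(1+f'(y_u))\varphi=y_u-y_d,\qquad\lim_{t\to\infty}\|\varphi(t)\|=0,\tag{2.1}$$

with Neumann conditions. For $u=0$ the state is $y^0$ and the adjoint state is $\varphi^c$.

Let $\mathcal H^k$ be the space of even $2$-periodic functions of Sobolev class $H^k$. States and adjoint states are extended by reflection.

**Lemma 2.2** *Let $u\in L^1\cap L^p$ with $\|u\|_{L^p}\le\frac12$. Then $|y_u|\le1$ and $y_u\in L^2(Q)$. For every $k$, both $y_u$ and $\varphi_{u,c}$ are Lipschitz functions of $(u,c)$, from the norm of $L^p\times\mathbb R^N$ to that of $L^\infty(Q)\cap C([0,1];\mathcal H^k)$.*

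**Proof** The difference $z=y_u-y_{\tilde u}$ solves a linear equation with potential at least $1$ and source $u-\tilde u$. By the comparison principle,

$$|z(x,t)|\le\int_0^te^{-(t-s)}|u-\tilde u|\,\mathrm ds\le\|u-\tilde u\|_{L^p}.$$

Taking $\tilde u=0$ gives the first two claims. By Casas and Kunisch (2024, Sections 2 and 3), $y_u$ and $\varphi_{u,c}$ are then bounded and belong to the usual energy space $W(0,\infty)$.

The potential in (2.1) is $3+y_u\ge2$. Hence a bounded solution is estimated in $L^\infty(Q)$ by half the supremum of its source. We apply this to $\varphi$, and then to $\varphi-\tilde\varphi$, whose source is $(1-\tilde\varphi)z-(y_d-\tilde y_d)$. This gives the $L^\infty$ estimates.

For $t\le2$ the heat semigroup maps $\mathcal H^k$ to $\mathcal H^{k+1}$ with norm at most $Ct^{-1/2}$. Moreover, $\mathcal H^k\cap L^\infty$ is an algebra, and the control contributes only the spatially constant term $\int_0^tu$ to Duhamel's formula. Induction on $k$ now gives boundedness and Lipschitz dependence in $C([0,2];\mathcal H^k)$ for the state. Backward in time, it gives the same in $C([0,1+2^{-k}];\mathcal H^k)$ for the adjoint state. ∎

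For such controls we set

$$Y=3+y_u,\qquad P=\varphi_{u,c}-1,\qquad G=g+\tfrac92,\qquad R=-3-y_d,\qquad \eta=\langle P\rangle .$$

Equations (1.1) and (2.1) become

$$Y_t=Y_{xx}-\tfrac12Y^2+G+u,\qquad P_t=-P_{xx}+YP-R.\tag{2.2}$$

We call $\eta$ the switching function.

**Lemma 2.3** *There are functions $s_k,B_k$ on $[0,1]$, $k\ge1$, with $s_1=\eta$ and*

$$s_k'=s_{k+1}+B_ku,\qquad B_1=0,\quad B_2=s_1,\quad B_3=s_2,\quad B_4=\langle2GP-R_t\rangle.\tag{2.3}$$

*They are continuous in $(t,u,c)$, and $s_k$ is absolutely continuous in $t$ and affine in $c$.*

**Proof** Suppose that $s_k$ is the integral over $\Omega$ of a polynomial in $Y,P$, their spatial derivatives, and $G,R$ and their derivatives. Suppose also that it is linear in $(P,R)$. We differentiate in time and insert (2.2), as Lemma 2.2 permits. The result has the form $s_{k+1}+B_ku$, where $s_{k+1}$ and $B_k$ are expressions of the same type. Here $B_k$ is the derivative of $s_k$ with respect to adding a constant to $Y$. Continuity follows from Lemma 2.2, and $(P,R)$ is affine in $c$.

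Integration by parts gives

$$\begin{aligned}s_2&=\langle YP-R\rangle,\qquad s_3=\langle(\tfrac12Y^2+G)P-YR-R_t\rangle,\\ s_4&=\langle(YP-R)(Y_{xx}+2G)-(\tfrac12Y^2+G)P_{xx}+G_tP-YR_t-R_{tt}\rangle.\end{aligned}$$

The formulas for $B_1,\dots,B_4$ follow, the last one because $\langle PY_{xx}-YP_{xx}\rangle=0$. ∎

**Corollary 2.4** *There are $\tau_0\in(0,1]$, $\delta\in(0,\frac12]$ and $\Lambda\ge1$ such that, if $\|u\|_{L^p}\le\delta$ and $|c|\le\delta$, then*

$$|s_k|,|B_k|\le\Lambda\ \ (k\le N),\qquad B_4\ge\Lambda^{-1},\qquad\tfrac12N!\le-s_{N+1}\le2N!\quad\text{in }[0,\tau_0],\tag{2.4}$$

$$\eta>-2\ \text{ in }[0,\infty),\qquad\eta<0\ \text{ in }[\tau_0,\infty).\tag{2.5}$$

**Proof** For $u=0$ and $c=0$ we have $\eta=-(1-e^{-t})^N$ and $s_k=\eta^{(k-1)}$, so $s_{N+1}(0)=-N!$. We also have $P(\cdot,0)=0$ and $\langle R\rangle=\langle YP\rangle-\eta'$. Therefore

$$B_4(0)=-\langle YP_t\rangle(0)=\beta/4>0.$$

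The claims follow by continuity and Lemma 2.2. ∎

We shall use the first order conditions of Casas and Kunisch (2024, Corollaries 3.4 and 3.6). Their function $\bar\phi_1$ is our $1+\eta$. Since $\eta>-2$, those conditions say that a local minimizer $\bar u$ satisfies one of the following:

$$\bar u=-\nu(\eta^+)^q\quad\text{for some }\nu>0,\tag{2.6}$$

$$\eta\le0,\qquad\bar u\le0,\qquad\eta\,\bar u=0\quad\text{a.e.}\tag{2.7}$$

The second alternative is the case of a vanishing multiplier.

## 3. Finitely many activations for $p<p_N$

**Theorem 3.1** *Under Assumption 2.1, let $2\le p<p_N$, $|c|\le\delta$ and $0<\gamma\le\delta$. Then every local minimizer $\bar u$ of* (P) *has finitely many activation intervals.*

**Proof** By (2.5), only the interval $[0,\tau_0]$ needs to be considered.

*Case I: (2.6) holds.* It suffices to show that every zero $t_0$ of $\eta$ is isolated. Let $n$ be the least index with $\sigma:=s_{n+1}(t_0)\ne0$. By (2.4), $n\le N<\kappa$. We claim that

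$$\eta(t_0+\tau)=\sigma\tau^n/n!+o(|\tau|^n).\tag{3.1}$$

For $n\le3$ this follows directly from the first three equations in (2.3), since $\bar u$ is continuous.

Let $n\ge4$, and let $M_k$ be the maximum of $|s_k|$ between $t_0$ and $t_0+\tau$. Integrating (2.3) from $k=n$ down to $k=4$ gives

$$s_4(t_0+\tau)=\frac{\sigma\tau^{n-3}}{(n-3)!}+o(|\tau|^{n-3})+O(|\tau|M_1^q).$$

For small $\tau$, the first three equations give $M_k\le C|\tau|^{4-k}M_4$ for $k\le3$. Thus the terms $\bar us_1$ and $\bar us_2$ contribute $O(|\tau|^5M_4)$ to $\eta$, and

$$\eta(t_0+\tau)=\sigma\tau^n/n!+o(|\tau|^n)+O(\tau^4M_1^q).$$

If $q=1$, the last term can be absorbed and $M_1\le C|\tau|^n$. If $q<1$, Young's inequality gives $M_1\le C(|\tau|^n+|\tau|^\kappa)\le C|\tau|^n$. Since $n<\kappa$ means $4+nq>n$, we obtain (3.1).

*Case II: (2.7) holds.* The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this successively in (2.3), we get $s_2=s_3=s_4=0$ and $\bar u=-s_5/B_4$ almost everywhere on $\{\eta=0\}$. Elsewhere $\bar u=0$. Hence $s_k'=s_{k+1}+O(|s_5|)$ for $5\le k\le N$.

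At a zero $t_0$ of $s_5$, take the least $n\ge5$ with $\sigma=s_{n+1}(t_0)\neq0$. As above,

$$s_5(t_0+\tau)=\frac{\sigma\tau^{n-4}}{(n-4)!}+o(|\tau|^{n-4})+O(|\tau|M_5),$$

so $t_0$ is isolated. Consequently, the zeros of $s_5$ divide $(0,\tau_0)$ into finitely many open intervals.

On an interval where $s_5<0$, the condition $\bar u\le0$ forces $\bar u=0$. On an interval where $s_5>0$, we have $\{\bar u\ne0\}=\{\eta=0\}$ up to a null set. We show that the latter set is connected. Otherwise $\eta<0$ between two zeros $t_1<t_2$. These are double zeros because $\eta\le0$, and between them $\eta^{(4)}=s_5>0$. The remainder formula of Hermite interpolation then gives, for some $\hat t\in(t_1,t_2)$,

$$\eta(t)=\tfrac1{24}\eta^{(4)}(\hat t)(t-t_1)^2(t-t_2)^2>0,$$

a contradiction. ∎

## 4. A solution of the first order conditions with infinitely many activations

We write $a\asymp b$ if $a/b$ stays between two positive constants.

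**Theorem 4.1** *Under Assumption 2.1, let $p_N\le p<\infty$. There is $\nu>0$ such that, for every sufficiently small $T^*>0$, there exist $c\in\mathbb R^N$ and a continuous control $\bar u$ with the following properties.*

*i) Relation (2.6) holds in $[0,\infty)$, $\eta<0$ in $(T^*,\infty)$, and $s_k(T^*)=0$ for $k\le N$.*

*ii) $|c|+\|\bar u\|_{L^\infty}\to0$ as $T^*\to0$.*

*iii) There are times $t_1'<t_1<t_2'<t_2<\cdots$ converging to $T^*$ such that $\eta>0$ in $(t_k',t_k)$ and $\eta<0$ in $(t_k,t'_{k+1})$. They satisfy*

$$t_k-t_k'\asymp(T^*-t_k)^{\frac{(N-1)(p-2)}{3p-2}}.$$

*iv) If $p>p_N$, then $T^*-t_k\asymp\exp(-A\theta^{-k})$ for some $A>0$. If $p=p_N$, the ratios $(T^*-t_k)/(T^*-t_{k+1})$ are bounded and at least $2$.*

The proof rests on a lemma about (2.3) in reversed time. Let $T^*\le\tau_0$, and suppose that (2.4) and (2.6) hold in $[0,T^*]$. Put $\xi_k(\tau)=(-1)^{k-1}s_k(T^*-\tau)$ and $w=\nu(\xi_1^+)^q$. Since $N$ is odd, we obtain in $[0,T^*]$

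$$\begin{gathered}\xi_1'=\xi_2,\qquad\xi_2'=\xi_3-w\xi_1,\qquad\xi_3'=\xi_4-w\xi_2,\qquad\xi_k'=\xi_{k+1}-e_kw\quad(4\le k\le N),\\|e_k|\le\Lambda,\qquad e_4\ge\Lambda^{-1},\qquad\tfrac12N!\le\xi_{N+1}\le2N!.\end{gathered}\tag{4.1}$$

We call $a\in(0,T^*]$ an *entry time* if

$$\xi_1(a)=0,\qquad\xi_2(a)\ge\tfrac14a^{N-1},\qquad|\xi_k(a)|\le3N!\,a^{N+1-k}\quad(2\le k\le N).\tag{4.2}$$

The two time scales are described by

$$\omega(a)=\nu^{-\frac1{3+q}}a^{\frac{N-\kappa}{\kappa-1}},\qquad L(a)=a\,\omega(a)^{-\frac2{N-3}}.$$

By (1.2), $L(a)$ is a constant multiple of $a^\theta$ when $\nu$ is fixed.

**Lemma 4.2** *There is $C_*\ge1$, depending only on $N,q,\Lambda$, with the following property. Let $\nu>0$ and $T^*\le1$, and let (4.1) hold with measurable $e_k$ and $\xi_{N+1}$. Let $a$ be an entry time with $C_*\omega(a)\le1$ and $C_*L(a)\le T^*$. Then there are $a<b<a'\le T^*$ such that $\xi_1>0$ in $(a,b)$, $\xi_1<0$ in $(b,a')$, $a'$ is an entry time, and*

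$$a'\ge2a,\qquad\frac{b-a}{a\,\omega(a)}\in[C_*^{-1},C_*],\qquad\frac{a'}{L(a)}\in[C_*^{-1},C_*].$$

**Proof** Otherwise there is a counterexample for each $C_*=n\in\mathbb N$. We omit the index $n$. Along this sequence, $\omega=\omega(a)$ and $L=L(a)$ satisfy

$$\omega\to0,\qquad a/L\to0,\qquad L/T^*\to0,\qquad L\to0.$$

We show that along a subsequence the conclusion holds with a constant independent of $n$, which is a contradiction.

*Step I. The active interval.* Set $\sigma=\xi_2(a)\asymp a^{N-1}$, and define $d>0$ by $\nu(\sigma d)^q=\sigma d^{-3}$. Since $(1-q)/(3+q)=1/(\kappa-1)$, we have

$$d\asymp a\omega,\qquad\sigma d^{-2}\asymp L^{N-3}.\tag{4.3}$$

The functions $X_k(r)=\sigma^{-1}d^{k-2}\xi_k(a+dr)$ are defined on intervals that exhaust $[0,\infty)$. They satisfy

$$\begin{gathered}X_1'=X_2,\qquad X_k'=X_{k+1}-\frac\sigma d(X_1^+)^qX_{k-1}\quad(k=2,3),\\X_k'=X_{k+1}-d^{k-4}e_k(X_1^+)^q\quad(4\le k\le N).\end{gathered}$$

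Here $X_1(0)=0$, $X_2(0)=1$, and $X_k(0)=O(\omega^{k-2})$ for $3\le k\le N$. Moreover, $X_{N+1}=O(\omega^{N-1})$ and $\sigma/d\asymp dL^{N-3}\to0$.

As long as $\frac\sigma d(X_1^+)^q\le1$, the right-hand sides grow at most linearly. Gronwall's lemma and $\sigma/d\to0$ therefore give uniform bounds on each compact interval. Along a subsequence, the $X_k$ converge locally uniformly and the rescaled $e_4$ converges weakly-$*$. The limits of $X_5,\dots,X_N$ vanish, and the limit $X$ of $X_1$ solves

$$X^{(4)}=-e(r)(X^+)^q,\qquad(X,X',X'',X''')(0)=(0,1,0,0),\qquad\Lambda^{-1}\le e\le\Lambda.$$

Since $X>0$ for small $r>0$, the function $X'''$ is negative and nonincreasing on $(0,\infty)$. Hence $X$ is strictly concave and has exactly one positive zero. At that zero $X'$, $X''$ and $X'''$ are all negative.

Thus, for large $n$, $\xi_1$ is positive from $a$ to a first zero $b$, and

$$b-a\asymp d,\qquad-\xi_k(b)\asymp\sigma d^{2-k}\quad(k=2,3,4),\qquad\int_a^bw\,\mathrm d\tau\le CL^{N-3}.\tag{4.4}$$

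Integrating (4.1) over $[a,b]$, from $k=N$ down to $k=5$, we also get

$$|\xi_k(b)|\le C(a^{N+1-k}+L^{N-3})\qquad(5\le k\le N).\tag{4.5}$$

*Step II. The inactive interval.* Put $\lambda=|\xi_4(b)|^{1/(N-3)}\asymp L$, and let $Z_n$ solve

$$Z_n^{(N)}(r)=\xi_{N+1}(b+\lambda r),\qquad Z_n^{(k-1)}(0)=\lambda^{k-1-N}\xi_k(b)\quad(1\le k\le N).$$

From $b$ to the next zero of $\xi_1$ we have $w=0$. On that interval, therefore, $\xi_k(b+\lambda r)=\lambda^{N+1-k}Z_n^{(k-1)}(r)$.

We have $Z_n(0)=0$ and $Z_n'''(0)=-1$. By (4.3) and (4.4), $-Z_n'(0)\asymp(d/L)^2$ and $-Z_n''(0)\asymp d/L$. By (4.5), the initial values with $k\ge5$ are $O((a/L)^{N+1-k}+L^{k-4})$. Hence, along a subsequence, $Z_n$ converges in $C^{N-1}$ on compact intervals to

$$Z(r)=-\frac{r^3}6+\Gamma(r),\qquad\Gamma(r)=\int_0^r\frac{(r-s)^{N-1}}{(N-1)!}\chi(s)\,\mathrm ds,\qquad\tfrac12N!\le\chi\le2N!.$$

The function $\Gamma$ satisfies $\frac12r^N\le\Gamma\le2r^N$ and $r\Gamma'\ge(N-1)\Gamma$. So $Z$ is negative up to a first positive zero $r_1$, where $r_1^3=6\Gamma(r_1)\le12r_1^N$. At this zero,

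$$r_1Z'(r_1)\ge(N-4)\Gamma(r_1)\ge\tfrac12r_1^N,\qquad|Z^{(k-1)}(r_1)|\le(2N!+12)\,r_1^{N+1-k}\quad(2\le k\le N).\tag{4.6}$$

On a fixed right neighbourhood of $0$ we have $Z_n'''<0$. Since $Z_n'(0)$ and $Z_n''(0)$ are negative, $Z_n<0$ there for $r>0$. As $r_1$ is a simple zero, the first positive zero of $Z_n$ converges to $r_1$.

Because $b/\lambda\to0$, the next zero of $\xi_1$ is $a'=\lambda(r_1+o(1))\asymp L$. The constants in (4.6) are strictly better than those in (4.2). Thus $a'$ is an entry time for large $n$. Finally, $a'/a\to\infty$. ∎

**Proof of Theorem 4.1.** We take $\nu=C_*^{3+q}$. Since $\kappa\le N$, this gives $C_*\omega(a)\le1$ for all $a\le1$.

*Step I. Controls with a prescribed entry time.* Let $0<\varepsilon<T^*\le\tau_0$ and

$$\mathcal K=\{u\in C[0,T^*]:-1\le u\le0\}.$$

We extend the elements of $\mathcal K$ by zero, so that $\|u\|_{L^p}\le(T^*)^{1/p}$.

By Lemma 2.3, the map $c\mapsto(s_1,\dots,s_N)(t)$ is affine, with coefficients continuous in $(t,u)$. At $(t,u)=(0,0)$ it sends $c$ to the derivatives of orders $0,\dots,N-1$ of $e^{-t}\sum c_it^i$ at $0$. This is a linear isomorphism. Hence, for small $T^*$, each $u\in\mathcal K$ determines a unique $c(u)$ such that

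$$(s_1,\dots,s_N)(T^*-\varepsilon)=(0,-\varepsilon^{N-1},0,\dots,0).\tag{4.7}$$

The map $u\mapsto c(u)$ is continuous, and $c(u)\to0$ as $T^*\to0$, uniformly in $u$ and $\varepsilon$. In particular, Corollary 2.4 applies.

The switching function $\eta$ associated with $(u,c(u))$ has Lipschitz constant $\Lambda$ in $[0,T^*]$, and $|\eta|\le\Lambda T^*$ there. If $\nu(\Lambda T^*)^q\le1$, the map $u\mapsto-\nu(\eta^+)^q$ is therefore a continuous compact map of $\mathcal K$ into itself. Schauder's theorem yields a fixed point $u_\varepsilon$. For it, (4.1) holds, and $\varepsilon$ is an entry time by (4.7).

*Step II. Passage to the limit.* The controls $u_\varepsilon$ are uniformly Hölder continuous in $[0,T^*]$. Along a sequence $\varepsilon\to0$, we have $u_\varepsilon\to\bar u$ uniformly and $c(u_\varepsilon)\to c$. The functions $s_k$ then converge uniformly. In the limit, (2.6) holds in $[0,T^*]$, and $s_k(T^*)=0$ for $k\le N$.

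In $(T^*,\tau_0]$ we have $\bar u=0$ and $\eta^{(N)}=s_{N+1}<0$. Hence $\eta<0$ there. Together with (2.5) and the bounds of Step I, this proves i) and ii).

*Step III. Persistence of the entry times.* Let $r>0$ satisfy $C_*L(r)\le T^*$, and let $\varepsilon\le r$. We apply Lemma 4.2 to the solution associated with $u_\varepsilon$, starting from $\varepsilon$ and continuing while the current entry time is at most $r$. Entry times at least double at each step. So there is an entry time in $[r,C_*L(r)]$.

This interval does not depend on $\varepsilon$, and conditions (4.2) are closed. The limit solution therefore also has an entry time in $[r,C_*L(r)]$. Letting $r\to0$, we see that it has arbitrarily small entry times.

From any one of them, Lemma 4.2 describes all subsequent zeros of $\xi_1$ up to a fixed positive time. Thus the components of $\{\xi_1>0\}$ near $0$ form a sequence $(a_k,b_k)$ with $a_k\downarrow0$, and $\xi_1<0$ between them. Furthermore,

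$$b_k-a_k\asymp a_k^{\frac{N-1}{\kappa-1}},\qquad a_k\asymp a_{k+1}^\theta,\qquad a_k\ge2a_{k+1}.$$

Setting $t_k=T^*-a_k$ and $t_k'=T^*-b_k$ gives iii). It also gives iv) for $p=p_N$, where $\theta=1$.

If $\theta<1$, the numbers $l_k=-\log a_k$ satisfy $\theta^{k+1}l_{k+1}-\theta^kl_k=O(\theta^k)$. Hence $l_k=A\theta^{-k}+O(1)$, and $A>0$ because $l_k\to\infty$. ∎

## 5. Global optimality

Since (P) need not be convex, it remains to show that the constructed control is optimal.

**Theorem 5.1** *For every odd $N\ge5$ there is $\beta_N>0$ with the following property. Let Assumption 2.1 hold with $\beta\le\beta_N$, and let $p_N\le p<\infty$. For sufficiently small $T^*$, take $c$ and $\bar u$ from Theorem 4.1 and set $\gamma=\|\bar u\|_{L^p}$. Then there is $\epsilon>0$ such that*

$$J(u)\ge J(\bar u)+\epsilon\|u-\bar u\|_{L^p}^p\qquad\forall u\in\mathcal U_{ad}.\tag{5.1}$$

*Thus $\bar u$ is the unique solution of* (P)*. It is continuous and has infinitely many activation intervals, which accumulate at its shut-off time $T^*$ as described in Theorem 4.1.*

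From now on $Y$, $P$ and $\eta$ are associated with $(\bar u,c)$. For $u\in\mathcal U_{ad}$ we set

$$v=u-\bar u,\qquad z=y_u-y_{\bar u},\qquad V=\langle z\rangle,\qquad W(t)=\int_0^tV\,\mathrm ds,\qquad h=Y^\perp.$$

Lemma 2.2 gives $|z|\le2$, and

$$z_t-z_{xx}+Yz+\tfrac12z^2=v,\qquad z(0)=0.\tag{5.2}$$

The next lemma shows that the nonconstant part of $P$ provides coercivity in $W$.

**Lemma 5.2** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\ell\le\frac1{10}$, and let $T^*$ be small enough in terms of $\ell,\beta,N,p$. Then, for all $u\in\mathcal U_{ad}$ and with $E=\int_0^\ell W^2\,\mathrm dt$,*

$$\int_0^\ell\|z^\perp\|^2\,\mathrm dt\le C_0E,\tag{5.3}$$

$$-\int_0^\ell\langle P^\perp z^2\rangle\,\mathrm dt\ge\beta\Big(\frac18-C_0\ell\Big)E-C_0\beta\int_{\ell/2}^\ell\|z\|^2\,\mathrm dt.\tag{5.4}$$

**Proof** Put $K=\langle P^\perp h\rangle$. For zero control and $c=0$ we have

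$$h=\tfrac12e^{-t}\cos\pi x,\qquad P^\perp=-\beta te^{-t}\cos\pi x,\qquad K=-\tfrac\beta4te^{-2t}.$$

The expressions for $h_t$ and $P_t^\perp$ obtained from (2.2) do not contain the control. By Lemma 2.2 and Theorem 4.1 ii), the following bounds therefore hold in $[0,\ell]$ when $T^*$ is small:

$$\tfrac14\le\|h\|\le1,\quad\|h_t-h_{xx}\|\le5,\quad|P^\perp|\le2\beta\ell,\quad\|P_t^\perp+P^\perp_{xx}\|\le2\beta,\quad-K'\ge\tfrac\beta8.$$

All constants $C$ in this proof are absolute. Set $\zeta=z^\perp+hW$. From (5.2),

$$\zeta_t-\zeta_{xx}=W(h_t-h_{xx})-\big[(Y+\tfrac12(z+V))z^\perp\big]^\perp,\qquad\zeta(0)=0.$$

The right-hand side has norm at most $C(|W|+\|\zeta\|)$. Hence

$$\|\zeta(t)\|\le C\int_0^t|W|\,\mathrm ds\le C\sqrt{\ell E},$$

which implies (5.3).

The function $I=\langle P^\perp\zeta\rangle$ has the derivative

$$I'=\langle(P_t^\perp+P_{xx}^\perp)\zeta\rangle+\langle P^\perp(\zeta_t-\zeta_{xx})\rangle.$$

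Thus $|I|\le C\beta\ell\sqrt{\ell E}$ and $|I'|\le C\beta(\sqrt{\ell E}+\ell|W|)$. We also have

$$\langle P^\perp z^2\rangle=2W'(I-KW)+\langle P^\perp(z^\perp)^2\rangle.$$

Integrating by parts, we obtain

$$\begin{aligned}-\int_0^\ell\langle P^\perp z^2\rangle\,\mathrm dt&=(KW^2-2IW)(\ell)+\int_0^\ell\big(-K'W^2+2I'W-\langle P^\perp(z^\perp)^2\rangle\big)\,\mathrm dt\\&\ge\beta\Big(\frac18-C\ell\Big)E-C\beta\ell\,W(\ell)^2.\end{aligned}$$

Finally, for $t\in[\ell/2,\ell]$,

$$|W(\ell)|\le4\big(\|z^\perp(t)\|+\|\zeta(t)\|\big)+\int_{\ell/2}^\ell|V|\,\mathrm ds.$$

Squaring and integrating in $t$ gives $\ell\,W(\ell)^2\le C\int_{\ell/2}^\ell\|z\|^2\,\mathrm dt+C\ell^2E$. This proves (5.4). ∎

**Proof of Theorem 5.1.** We fix

$$\ell=\frac1{16C_0},\qquad d_N=\tfrac12(1-e^{-\ell/2})^N,\qquad\beta_N=\frac{d_N}{C_0}.$$

For $t\ge\ell/2$ we have $\varphi^0-1\le-2d_N+\beta/e$. By Lemma 2.2, we may take $T^*\le\ell/2$ so small that

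$$P\le-d_N\quad\text{in }\Omega\times[\ell/2,\infty).\tag{5.5}$$

*Step I. Expansion of the cost.* Let $\mu=\nu^{1-p}$, so that $\eta^+=\mu|\bar u|^{p-1}$. We test (5.2) with the adjoint state $1+P$, as in Casas and Kunisch (2024, (4.16)). This gives

$$J(u)-J(\bar u)=\int_0^\infty\big[(1+\eta)v+|u|-|\bar u|\big]\,\mathrm dt-\frac12\int_0^\infty\langle Pz^2\rangle\,\mathrm dt.$$

Define

$$D=(1+\eta)v+|u|-|\bar u|+\frac\mu p\big(|u|^p-|\bar u|^p\big).$$

Since $\|u\|_{L^p}\le\|\bar u\|_{L^p}$, it follows that

$$J(u)-J(\bar u)\ge\int_0^\infty D\,\mathrm dt-\frac12\int_0^\infty\langle Pz^2\rangle\,\mathrm dt.\tag{5.6}$$

For $p\ge2$ there is $c_p>0$ such that

$$\tfrac1p(|u|^p-|\bar u|^p)-|\bar u|^{p-2}\bar u\,v\ge c_p\big(|\bar u|^{p-2}v^2+|v|^p\big).$$

Where $\eta>0$, we have $v+|u|-|\bar u|=2u^+$ and $\eta=-\mu|\bar u|^{p-2}\bar u$. Where $\eta\le0$, we have $\bar u=0$ and $(1+\eta)u+|u|\ge\min\{|\eta|,2+\eta\}|u|$. As $\eta>-2$, we conclude that

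$$D\ge\mu c_p\big(|\bar u|^{p-2}v^2+|v|^p\big)\ \text{ a.e.},\qquad D\ge|\eta v|\ \text{ where }-1\le\eta\le0.\tag{5.7}$$

*Step II. Reduction to $[0,T^*]$.* On $[0,\ell]$ we write $\langle Pz^2\rangle=\eta\|z\|^2+\langle P^\perp z^2\rangle$. Using (5.4), (5.5), $C_0\beta\le d_N$, and $\eta\le0$ after $T^*$, we get

$$-\int_0^\infty\langle Pz^2\rangle\,\mathrm dt\ge\frac\beta{16}E-\int_0^{T^*}\eta\,\big(V^2+\|z^\perp\|^2\big)\,\mathrm dt.\tag{5.8}$$

*Step III. The last integral in (5.8).* Below, $o(1)$ denotes quantities that tend to zero with $T^*$, uniformly in $u$. Since $s_1,s_2,s_3$ vanish at $T^*$, relations (2.3) and (2.4) show that $\eta,\eta',\eta''$ are $o(1)$ in $[0,T^*]$. Moreover, $\langle Y\rangle$ and $\langle Y\rangle'$ are uniformly bounded there.

Averaging (5.2) over $\Omega$ gives

$$V'+\tfrac12V^2=v-\langle Y\rangle V-\langle hz^\perp\rangle-\tfrac12\|z^\perp\|^2.$$

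We introduce $\Theta=2(e^{W/2}-1)$ and $\Xi=4(e^{W/2}-1)-2W$. Since $|W|\le2\ell$, we have $|\Theta|\le\min\{1,C|W|\}$ and $|\Xi|\le CW^2$. Furthermore, $\Xi'=\Theta V$ and $\Xi''=V^2+\Theta(V'+\frac12V^2)$. Therefore

$$V^2=\Xi''+\langle Y\rangle\Xi'-\Theta v+\Theta\big(\langle hz^\perp\rangle+\tfrac12\|z^\perp\|^2\big).$$

We multiply by $\eta$ and integrate by parts. There are no boundary terms, because $\Xi(0)=\Xi'(0)=0$ and $\eta(T^*)=\eta'(T^*)=0$. The first two terms give

$$\int_0^{T^*}\big(\eta''-(\langle Y\rangle\eta)'\big)\Xi\,\mathrm dt=o(1)E.$$

Estimating the terms with $z^\perp$ by (5.3), we arrive at

$$\int_0^{T^*}\eta\,\big(V^2+\|z^\perp\|^2\big)\,\mathrm dt\le\int_0^{T^*}|\eta\,\Theta v|\,\mathrm dt+o(1)E.$$

Where $\eta\le0$, (5.7) gives $|\eta\,\Theta v|\le D$. Where $\eta>0$, Young's inequality and (5.7) give

$$|\eta\,\Theta v|=\mu|\bar u|^{p-1}|\Theta v|\le D+\frac\mu{4c_p}|\bar u|^p\Theta^2\le D+o(1)W^2.$$

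So the last integral in (5.8) is at most $\int_0^\infty D\,\mathrm dt+o(1)E$. For small $T^*$, (5.6) and (5.8) now yield

$$J(u)-J(\bar u)\ge\frac12\int_0^\infty D\,\mathrm dt.$$

By (5.7), this proves (5.1) with $\epsilon=\mu c_p/2$. ∎

Let $(\mathrm P_T)$ denote the problem obtained from (P) by replacing $(0,\infty)$ with $(0,T)$.

**Corollary 5.3** *For the data of Theorem 5.1, let $u_T$ be any solution of $(\mathrm P_T)$. Then the number of activation intervals of $u_T$ in $[0,T^*]$ tends to infinity as $T\to\infty$.*

**Proof** The solution of (P) is unique. Hence Casas and Kunisch (2024, Theorem 5.1) shows that the states $y_T$ of the controls $u_T$, extended by zero, converge to $y_{\bar u}$ in $L^\infty(Q)$. The comparison argument of Lemma 2.2 gives, for the switching function $\eta_T$ of $(\mathrm P_T)$,

$$|\eta_T(t)-\eta(t)|\le C\big(\|y_T-y_{\bar u}\|_{L^\infty(Q)}+e^{-2(T-t)}\big).$$

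Any given finite number of sign changes of $\eta$ thus persists for large $T$. By the first order conditions for $(\mathrm P_T)$, we have $u_T<0$ where $\eta_T>0$, and $u_T=0$ where $-2<\eta_T<0$. ∎

**Remark 5.4** *The results carry over to $\Omega=(0,1)^n$, $n\le3$, with data depending on $x_1$ only. The identities $B_2=s_1$ and $B_3=s_2$ use the relation $\alpha f''=|\Omega|$ between the sparsity weight and the reaction, and we make no claim of genericity. For $p=2$, Theorem 3.1 excludes accumulation in all the families considered here when $c$ and $\gamma$ are small. It does not decide the question for arbitrary analytic data.*
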